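# A Short Proof of Tractable Minimax Optimal Regret in Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boone and Zhang showed that their algorithm PMEVI-DT learns weakly communicating Markov decision processes with regret $\widetilde O(\sqrt{\mathrm{sp}(h^*)SAT})$, without knowing the bias span $\mathrm{sp}(h^*)$. We give a short, self-contained proof. It covers the same algorithm, confidence regions and priors, and it keeps the single $\sqrt{\log}$ factor in the leading term. The main tool is a drift lemma, proved with Markov's inequality, which absorbs the variance of the bias error one step at a time. We also obtain the claimed running time. This requires a one-line change to the inner loop, because the original loop can cycle forever on a two-state model.

## 1 Introduction

In average reward reinforcement learning, an agent acts for $T$ steps, without resets, in an unknown Markov decision process (MDP) with $S$ states and $A$ actions. If the optimal bias function $h^*$ has span at most $c$, the worst-case regret is $\Omega(\sqrt{cSAT})$ [JOA10]. The algorithm PMEVI-DT of Boone and Zhang [BZ24] was the first to combine three features:

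1. its regret matches this lower bound up to logarithms;
2. it needs no intractable optimization oracle;
3. it is not told $c$.

Its analysis is long. It builds a fixed-point theory for projected Bellman operators and splits the regret into five error terms, three of which need their own estimates of the accuracy of the learned bias. This suggests a question:

> ***Can all the errors be controlled by one inequality, at the level of a single transition?***

**Contributions.** We show that they can, and so reprove the main result of [BZ24] (Theorem 5 there).

**Theorem 1 (Informal).** *Let $c\ge1$ and $T\ge c^5$. On every weakly communicating MDP with $\mathrm{sp}(h^*)\le c$, with any valid bias prior, PMEVI-DT has regret*
$$O\Big(\sqrt{cSAT\log\tfrac{SAT}\delta}\Big)+O\Big(S^{5/2}A^{3/2}T^{9/20}\log^2\tfrac{SAT}\delta\Big)$$
*with high probability and in expectation. With the confidence regions of UCRL2 and an anchored inner loop, it runs in time $O(S^3AT)$.*

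Let $w$ be the optimistic bias minus $h^*$. Optimism says that $w(S_t)$ drifts upward, except for estimation errors. The troublesome errors involve the variance of $w$. Squaring $w$ adds exactly this variance to the drift, so those errors cancel before anything is summed. A product martingale then gives a high-probability bound with no further variance to estimate. This is Lemma 4. Applied to $-h^*$, the same lemma also bounds the total variance of $h^*$.

The regret bound holds for the original inner loop whenever that loop stops. The running time claim is false for that loop (Section 5), so we prove it for a repaired one.

**Related works.** Optimistic planning in doubling episodes comes from UCRL2 [JOA10]. Span constraints were introduced in REGAL [BT09] and made tractable in SCAL [FPLO18]. EBF [ZJ19] reached the minimax rate, intractably, by estimating bias differences. PMEVI-DT combines that estimator with a projection in the style of [ZX23]. Appendix A is a condensed version of the arguments of [BZ24] about the estimator.

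The closest later work is FOCUS, by Zamir, Zurek and Chen [ZZC26]. They showed that bias estimation can be replaced by span clipping and the monotone bonus of [ZJD21]. They analyze the fixed point of a discounted operator, bound a discounted regret and a cumulative variance, and then reduce the average reward problem to the discounted one. Their bounds also adapt to the variance of the instance, which we do not pursue. Corollary 8 gives their worst-case rate for a similar algorithm, with explicit logarithms. Its proof uses no discounting, no fixed point and no implicit inequality.

Several ingredients have precedents. The coordinatewise use of Bernstein's inequality is from [AOM17]. Bounding summed variances by telescoping squares is standard [ZJD21, CJJL21], and is usually followed by martingale concentration and a recursion or a self-bounding inequality. Lee and Oh [LO25] put a quadratic term inside a one-step recursion for episodic MDPs. The product martingale is that of Donsker and Varadhan [DV75]. Anchoring is due to Halpern [Hal67], with the weights of [SS17]; see [LR25] for average reward MDPs. Our contribution is Lemma 4 and the analysis built on it.

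*Table 1. Minimax guarantees when the algorithm caps spans at a level $c_0\gtrsim c$.*

| Analysis | Algorithm | Leading term | Second term, in $\widetilde O$ | Route |
|---|---|---|---|---|
| [BZ24] | PMEVI-DT | $O(\sqrt{cSAT\log(SAT/\delta)})$ | $cS^{5/2}A^{3/2}T^{9/20}$ | fixed points, five error terms |
| [ZZC26] | FOCUS | $\widetilde O(\sqrt{cSAT})$ | $c_0S^2A$ | discounted regret |
| Theorem 3 | PMEVI-DT | $O(\sqrt{cSAT\log(SAT/\delta)})$ | $S^{5/2}A^{3/2}T^{9/20}$ | drift lemma |
| Corollary 8 | no bias estimator | $O(\sqrt{cSAT\log(SAT/\delta)})$ | $c_0S^2A$ | drift lemma |

## 2 Preliminaries

Fix $T\ge3$ and $\delta\in(0,1)$, and put $L:=\log(SAT/\delta)\ge1$. For $u\in\mathbf R^{\mathcal S}$ and a distribution $q$ on $\mathcal S$, we write $qu$ for the mean, $\mathbf V(q,u)$ for the variance, and $\mathrm{sp}(u):=\max u-\min u$. Scalars are identified with constant vectors. Unmarked sums over $t$ range over $0\le t<T$.

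**Infinite-horizon MDP.** At time $t$ the agent plays a pair $X_t=(S_t,A_t)$. It receives $R_t\in[0,1]$ with mean $r(X_t)$ and moves to $S_{t+1}\sim p(X_t)$. The history up to and including $X_t$ is $\mathcal F_t$.

**Weakly communicating MDPs.** We use one property of these models [Put94]. There are $g^*\in[0,1]$ and $h^*\in\mathbf R^{\mathcal S}$ such that
$$\Delta^*(s,a):=g^*+h^*(s)-r(s,a)-p(s,a)h^*\quad\text{satisfies}\quad\min_a\Delta^*(s,a)=0\ \text{ for all }s.\tag{1}$$
The diameter $D\in[1,\infty]$ appears only when we compare running times.

**Reinforcement learning.** The regret is $\mathrm{Reg}(n):=\sum_{t<n}(g^*-R_t)$. By (1),
$$g^*-R_t=\Delta^*(X_t)+h^*(S_{t+1})-h^*(S_t)+\xi_t,\tag{2}$$
where $\xi_t:=r(X_t)-R_t+p(X_t)h^*-h^*(S_{t+1})$ is a martingale difference.

## 3 Algorithm PMEVI-DT

We recall the algorithm of [BZ24]. Its inputs are $T$, $\delta$, a prior region $\mathcal H_*$ for the bias, and a system of confidence regions. It sets $c_0:=T^{1/5}$.

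Episode $k$ starts at time $t_k$, with $t_1=0$. At that time, a pair $x$ has visit count $N_k(x)$, empirical means $\hat r_k(x),\hat p_k(x)$, and confidence regions $\mathcal R_k(x)\subseteq[0,1]$ and $\mathcal P_k(x)$. Put $\rho_k(x):=L/\max(1,N_k(x))$.

> **Algorithm 1: PMEVI-DT.** In episode $k=1,2,\dots$:
> 1. Build the bias region $\mathcal H_k$ and its projection $\Gamma_k$ (Section 3.2).
> 2. Build the mitigation $\beta_k$ (Section 3.3).
> 3. Compute a bias $\mathfrak h_k$, a gain $\mathfrak g_k$ and a policy $\pi_k$ (Section 3.1).
> 4. Follow $\pi_k$ until the pair $x$ about to be played has $\max(1,2N_k(x))$ visits in total.

If a region is empty, take $\mathfrak h_k=0$, $\mathfrak g_k=1$ and any policy. This will not happen on the good event.

Let $K$ be the number of episodes, $k(t)$ the episode containing $t$, and $\rho_t:=\rho_{k(t)}(X_t)$. Each completed episode doubles a count or makes it positive. Also, $\rho_t\le2L/j$ at the $j$-th visit of a pair. Summing over visits and using Cauchy–Schwarz gives, for every function $f\ge0$ on pairs,
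$$K=O(SA\log T),\qquad\sum_t\rho_t=O(SAL\log T),\qquad\sum_t\sqrt{f(X_t)\rho_t}\le\sqrt{8SAL\sum_tf(X_t)}.\tag{3}$$

### 3.1 The projected mitigated operator

With $\tilde r_k(x):=\sup\mathcal R_k(x)$, define
$$\mathcal L_ku(s):=\max_{x=(s,a)}\Big\{\tilde r_k(x)+\min\Big(\sup_{q\in\mathcal P_k(x)}qu,\ \hat p_k(x)u+\beta_k(x)\Big)\Big\},\qquad\mathfrak L_k:=\Gamma_k\circ\mathcal L_k.\tag{4}$$
Each of $\mathcal L_k$, $\Gamma_k$ (see (8)) and $\mathfrak L_k$ is a map $\Phi$ satisfying
$$u\le v+\lambda\ \Longrightarrow\ \Phi u\le\Phi v+\lambda\qquad(\lambda\in\mathbf R).\tag{M}$$
In particular, $\mathrm{sp}(\Phi u-\Phi v)\le\mathrm{sp}(u-v)$.

We allow step 3 to return **any** $\mathfrak h_k\in\mathcal H_k$ with
$$\mathrm{sp}(\mathfrak L_k\mathfrak h_k-\mathfrak h_k)\le\epsilon_k:=\sqrt{\frac L{\max(1,t_k)}}+\bar\epsilon,\qquad\bar\epsilon:=\frac{c_0SA\log T}T.\tag{5}$$
Then $\mathfrak g_k:=\max(\mathfrak L_k\mathfrak h_k-\mathfrak h_k)$, and $\pi_k$ attains the maxima in $\mathcal L_k\mathfrak h_k$.

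Condition (5) covers the exact fixed points analyzed in [BZ24]. By (M), it also covers any output of their loop, which iterates $v_{n+1}=\mathfrak L_kv_n$ from $v_0=0$ until $\mathrm{sp}(v_{n+1}-v_n)<\sqrt{\log(t_k)/t_k}$. The *anchored loop* is
$$v_0=0,\qquad v_{n+1}=\mathfrak L_k\Big(\frac n{n+2}\,v_n\Big),\qquad\text{returning }v_n\text{ at }n=\Big\lceil\frac{4T}{SA\log T}\Big\rceil.\tag{6}$$

**Proposition 2.** *Suppose the regions of episode $k$ are nonempty.*

1. *If $h^*\in\mathcal H_k$ and $\mathcal L_kh^*\ge h^*+g^*$, then $\mathfrak g_k\ge g^*$.*
2. *The anchored iterates satisfy $\mathrm{sp}(\mathfrak L_kv_n-v_n)\le4c_0/(n+1)$. Hence the output of (6) satisfies (5).*

### 3.2 The bias region and its projection

**Definition 1 (Bias difference estimator).** Fix $s\ne s'$. Let $\tau_0$ be the first visit to $s$, $\tau_1$ the next visit to $s'$, $\tau_2$ the next visit to $s$, and so on. The *commute sign* is $\sigma_t:=(-1)^i$ on the leg $\tau_i\le t<\tau_{i+1}$, and $\sigma_t:=0$ before $\tau_0$. Let $J=J_k(s,s')$ be the number of legs completed by time $t_k$. If $J\ge1$, set
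$$\hat c_k(s,s'):=\frac1J\sum_{t<\tau_J}\sigma_t(\hat g_k-R_t),\qquad\hat g_k:=\frac1{t_k}\sum_{t<t_k}R_t.$$

The error radius is $d_k(s,s'):=E_k/J_k(s,s')$, where
$$E_k:=3c_0+(1+c_0)(1+\ell)+2\sum_{t<t_k}\Big(\min_{j<k}\mathfrak g_j-R_t\Big),\qquad\ell:=\sqrt{8T\log(2/\delta)}.\tag{7}$$
The radius is infinite if $J=0$, and $d_k(s,s):=0$. The region $\mathcal H_k$ consists of the $u\in\mathcal H_*$ such that
$$\mathrm{sp}(u)\le c_0\qquad\text{and}\qquad|u(s')-u(s)-\hat c_k(s,s')|\le d_k(s,s')\ \text{ whenever }J_k(s,s')\ge1.$$

Every constraint, including those of the prior (Assumption 4), has the form $u(s)-u(s')\le m(s,s')$. Suppose $\mathcal H_k\neq\emptyset$, and let $m^*$ be the shortest-path distance for the weights $m$, with $m^*(s,s)=0$. Put
$$\Gamma_ku(s):=\min_{s'}\{m^*(s,s')+u(s')\}.\tag{8}$$
Then $\Gamma_ku\le u$, and $\Gamma_ku\in\mathcal H_k$ by the triangle inequality. Every $v\in\mathcal H_k$ below $u$ satisfies $v(s)\le m^*(s,s')+u(s')$. So $\Gamma_ku$ is the largest element of $\mathcal H_k$ below $u$, which is the projection that [BZ24] computes by linear programming.

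### 3.3 The mitigation

Take any reference point $h_k^0\in\mathcal H_k$. For unvisited pairs, $\beta_k(x):=\infty$. For a visited pair $x=(s,a)$, let $\bar d_k(x):=\sum_{s'}\hat p_k(s'|x)d_k(s,s')$, with $0\cdot\infty=0$, and
$$\beta_k(x):=\sqrt{2\big(\mathbf V(\hat p_k(x),h^0_k)+8c_0\bar d_k(x)\big)\rho_k(x)}+3c_0\rho_k(x).\tag{9}$$

The main text and the proofs of [BZ24] differ on the sign of the estimator, on the count $J$, and on the quantity averaged in $\bar d_k$. In each case we have taken the reading that their proofs use.

## 4 Regret guarantees

The following assumptions are those of [BZ24], with the second and third weakened. Constants in $O(\cdot)$ depend only on the constant $C$ below.

**Assumption 1.** With probability at least $1-\delta$, the true model lies in the confidence region of every episode.

**Assumption 2.** Every $\tilde r\in\mathcal R_k(x)$ satisfies $N_k(x)|\tilde r-\hat r_k(x)|^2\le CL$.

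**Assumption 3.** The confidence region of episode $k$ is the product $\prod_x\mathcal R_k(x)\times\mathcal P_k(x)$.

**Assumption 4.** The prior $\mathcal H_*$ contains $h^*$ and is given by constraints $u(s)-u(s')\le c_*(s,s')$. The choice $\mathcal H_*=\mathbf R^{\mathcal S}$ is allowed.

**Theorem 3 (Main result).** *Let $c\ge1$ and $T\ge c^5$. Under Assumptions 1–4, on every weakly communicating MDP with $\mathrm{sp}(h^*)\le c$, PMEVI-DT with any planner satisfying (5) has regret*
$$O\big(\sqrt{cSATL}\big)+O\big(S^{5/2}A^{3/2}T^{9/20}L^2\big)$$
*with probability at least $1-10\delta$, and in expectation if $\delta\le T^{-1/2}$. With the confidence regions of UCRL2 and the loop (6), its running time is $O(S^3AT)$, hence $O(DS^3AT)$.*

The second term is smaller than that of [BZ24] by a factor $c$. The normalization $c\ge1$ is from their Section 2. It is needed because a bandit has bias span zero.

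The proof rests on the next lemma, which holds for any learner. The lemmas of this section are proved in the appendix.

**Lemma 4 (Drift).** *Let $B>0$, and let $u_t\in\mathbf R^{\mathcal S}$ be $\mathcal F_t$-measurable with $\mathrm{sp}(u_t)\le B$. Let $m$ be the number of maximal intervals on which $t\mapsto u_t$ is constant, and put $V_t:=\mathbf V(p(X_t),u_t)$. With probability at least $1-\delta$, all numbers $z_t,b_t\ge0$ that satisfy*
$$z_t\le p(X_t)u_t-u_t(S_t)+\frac{V_t}{8B}+b_t\qquad(0\le t<T)\tag{10}$$
*also satisfy*
$$\sum_t\Big(z_t+\frac{V_t}{4B}\Big)\le4\sum_tb_t+3B\Big(m+\log\frac1\delta\Big).$$

So an error of $V_t/(8B)$ per step costs nothing. The event depends only on $(u_t)$ and the trajectory, so $z_t$ and $b_t$ need not be adapted.

**Lemma 5 (Good event).** *Suppose $1\le c\le c_0$ and $cL\le T$. With probability at least $1-10\delta$, all of the following hold.*

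- **(G1)** *The true model lies in every confidence region.*
- **(G2)** *For every episode $k$, visited pair $x$ and state $s'$, omitting $k$ and $x$,*
$$|(\hat p-p)h^*|\le\sqrt{2\mathbf V(\hat p,h^*)\rho}+3c_0\rho,\qquad|\hat p(s')-p(s')|\le2\sqrt{p(s')\rho}+\rho.$$
- **(G3)** *The implication of Lemma 4 holds for $u_t=\mathfrak h_{k(t)}-h^*$ and $B=2c_0$.*
- **(G4)** $\sum_t\mathbf V(p(X_t),h^*)\le40cT$.
- **(G5)** *$|\sum_{t<n}\sigma_t\xi_t|\le\Lambda:=25\sqrt{cTL}$ for all $n\le T$, for $\sigma\equiv1$ and for every commute sign $\sigma$.*

By (2) and (G5),
$$\Big|\mathrm{Reg}(n)-\sum_{t<n}\Delta^*(X_t)\Big|\le c+\Lambda\qquad(n\le T).\tag{11}$$
Define the *optimistic regret*
$$Z:=\sum_tz_t,\qquad z_t:=\mathfrak g_{k(t)}-g^*+\Delta^*(X_t).$$
If all $\mathfrak g_k\ge g^*$, then $z_t\ge0$ and $\mathrm{Reg}(T)\le Z+c+\Lambda$.

**Lemma 6 (Optimistic regret).** *On the good event, suppose that $\mathfrak g_k\ge g^*$ for all $k$. Suppose also that, for some possibly random $Q\ge0$, all $k$ and all visited $x$,*
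$$\beta_k(x)\le\sqrt{2\mathbf V(\hat p_k(x),\mathfrak h_k)\rho_k(x)}+Q\rho_k(x).\tag{12}$$
*Then $Z=O\big(\sqrt{cSATL}+(Q+c_0S)SAL\log T\big)$.*

The bias estimator plays no part in Lemma 6. We only have to check that it does not spoil the two hypotheses.

**Lemma 7 (Bias region).** *Suppose $4\Lambda\le c_0\ell$. On the good event, $\mathfrak g_k\ge g^*$ for all $k$, and (12) holds with*
$$Q=3c_0+\sqrt{24c_0SE/L},\qquad\text{where}\quad E:=\max_kE_k\le2Z+O(c_0\sqrt{TL}).$$

**Proof of the regret bound in Theorem 3.** Since $\mathrm{Reg}(T)\le T$, we may assume that $T$ exceeds an absolute constant and that $S^{5/2}A^{3/2}T^{9/20}L^2\le T$. Then $SA\le T^{2/5}$ and $cL\le T$. Moreover $L\le2\log T+\log(1/\delta)$, so $1250L\le c_0\log(2/\delta)$ for large $T$. As $c\le c_0$, this gives $4\Lambda\le c_0\ell$.

By Lemmas 5–7, with probability at least $1-10\delta$,
$$Z=O\Big(\sqrt{cSATL}+c_0S^2AT^{1/4}L^2+S^{3/2}A\log T\,\sqrt{c_0LZ}\Big).$$
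By AM–GM, the last term, with its constant, is at most $Z/2+O(c_0S^3A^2L\log^2T)$. Now $\sqrt{SA}\log T=O(T^{1/4})$, $\log T\le L$ and $c_0T^{1/4}=T^{9/20}$. So $Z$ obeys the claimed bound, and so does $\mathrm{Reg}(T)\le Z+c+\Lambda$. If $\delta\le T^{-1/2}$, the failure event adds at most $10\sqrt T$ to the expectation. ∎

The running time is bounded in Appendix B.2. If one only wants some algorithm with the three features of Section 1, Lemma 7 can be skipped.

**Corollary 8 (No bias estimation).** *Let $c\ge\max(1,\mathrm{sp}(h^*))$ and take any $c_0\ge c$, for instance $T^{1/5}$ when $T\ge c^5$. Run Algorithm 1 with $\mathcal H_k:=\{u\in\mathcal H_*:\mathrm{sp}(u)\le c_0\}$, replacing $\beta_k(x)$ in (4) by*
$$\beta_k(x,u):=\sqrt{2\mathbf V(\hat p_k(x),u)\rho_k(x)+4c_0^2\rho_k(x)^2}+3c_0\rho_k(x)$$
*for visited pairs. Under Assumptions 1–4, with probability at least $1-10\delta$, the regret is $O(\sqrt{cSATL}+c_0S^2AL\log T)$.*

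*Proof.* We may assume $cL\le T$. The bonus is a smooth form of that in [ZJD21, ZZC26]. On the convex set $\{\mathrm{sp}(u)\le c_0\}$,
$$\Big|\frac{\partial\beta}{\partial u(s')}\Big|\le\frac{2\rho\,\hat p(s')\,|u(s')-\hat pu|}{2c_0\rho}\le\hat p(s').$$
So $\hat pu+\beta(u)$ is monotone there, and it commutes with adding constants. Thus (M) holds on this set, which is all that the proof of Proposition 2 uses. By (G1) and (G2), $\mathcal L_kh^*\ge h^*+g^*$, so $\mathfrak g_k\ge g^*$. Apply Lemma 6 to $\beta_k(x,\mathfrak h_k)$ with $Q=5c_0$. ∎

## 5 A two-state illustration

Consider two states and one action. The chain starts in state 1 and alternates deterministically. The reward is $1$ in state 1 and $0$ in state 2, so $D=1$ and $g^*=h^*(1)-h^*(2)=\frac12$.

**Proposition 9.** *Run PMEVI-DT on this model with the regions of UCRL2, no prior, $\delta=1/T$ and the original inner loop. For all large $T$, some call to that loop never stops.*

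Extended value iteration converges here because its optimistic kernels are aperiodic. Mitigation brings back the periodic empirical kernel. Hence the comparison of convergence speeds in [BZ24, Proposition 2(4)] fails, and the running time claim needs a repair such as (6). A similar cycle for span truncation appears in [FPLO18, Appendix B.2].

# Appendix

## A Proof of Lemma 7, bias region

We argue by induction on $k$. Assume $\mathfrak g_j\ge g^*$ for all $j<k$.

**(STEP 1) The region contains $h^*$.** Put $n:=t_k$, and fix $s\ne s'$ with $J\ge1$. Over each completed leg, $\sigma_t(h^*(S_{t+1})-h^*(S_t))$ sums to $h^*(s')-h^*(s)$. Multiply (2) by $\sigma_t$ and sum over $t<\tau_J$. Using $n|\hat g_k-g^*|=|\mathrm{Reg}(n)|$ and (G5), and then (11), we get
$$\begin{aligned}J\,\big|\hat c_k(s,s')-h^*(s')+h^*(s)\big|&\le\sum_{t<n}\Delta^*(X_t)+\Lambda+|\mathrm{Reg}(n)|\\&\le2\sum_{t<n}\Delta^*(X_t)+c+2\Lambda\\&\le2\,\mathrm{Reg}(n)+3c+4\Lambda\ \le\ E_k.\end{aligned}$$
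The last step uses the induction hypothesis and $4\Lambda\le c_0\ell$. Since also $h^*\in\mathcal H_*$ and $\mathrm{sp}(h^*)\le c_0$, we have $h^*\in\mathcal H_k$.

**(STEP 2) Optimism.** Fix a visited pair $x=(s,a)$ and $u,v\in\mathcal H_k$, translated so that $u(s)=v(s)=0$. Then $|u(s')-v(s')|\le2d_k(s,s')$ and $\mathrm{sp}(u+v)\le2c_0$. Hence
$$|\mathbf V(\hat p,u)-\mathbf V(\hat p,v)|=\Big|\sum_{s'}\hat p(s')\,(u-v)(s')\,\big[(u+v)(s')-\hat p(u+v)\big]\Big|\le4c_0\bar d.$$
Take $v=h^0_k$. By (9), every $u\in\mathcal H_k$ satisfies
$$\sqrt{2\mathbf V(\hat p,u)\rho}\ \le\ \beta_k(x)-3c_0\rho\ \le\ \sqrt{2\mathbf V(\hat p,u)\rho}+\sqrt{24c_0\bar d\rho}.\tag{13}$$
The left inequality at $u=h^*$, together with (G2), gives $\hat ph^*+\beta_k(x)\ge ph^*$. By (G1) and (1), $\mathcal L_kh^*\ge h^*+g^*$. Proposition 2 gives $\mathfrak g_k\ge g^*$, which closes the induction.

**(STEP 3) Size of the mitigation.** Every observed transition from $s$ to $s'\ne s$ completes a leg, so $N_k(x)\hat p_k(s'|x)\le J_k(s,s')$. Therefore $\bar d\le SE/N_k(x)=SE\rho/L$. The right inequality of (13) at $u=\mathfrak h_k$ now gives (12) with the stated $Q$. Finally, by (11) and $z_t\ge0$,
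$$\sum_{t<t_k}\Big(\min_{j<k}\mathfrak g_j-R_t\Big)\le\sum_{t<t_k}(\mathfrak g_{k(t)}-g^*)+\mathrm{Reg}(t_k)\le Z+c+\Lambda.$$
Substituting in (7) bounds $E$. ∎

## B Analysis of the planner

### B.1 Proof of Proposition 2

We omit the index $k$. All vectors to which $\mathfrak L$ is applied below have span at most $c_0$.

(1) Since $h^*+g^*\in\mathcal H$, we have $\mathfrak Lh^*\ge\Gamma(h^*+g^*)=h^*+g^*$. Let $s$ maximize $h^*-\mathfrak h$, with maximum $\lambda$. Then $h^*\le\mathfrak h+\lambda$, so (M) gives
$$h^*(s)+g^*\le\mathfrak L\mathfrak h(s)+\lambda=h^*(s)+(\mathfrak L\mathfrak h-\mathfrak h)(s)\le h^*(s)+\mathfrak g.$$

(2) Let $a_n:=\mathrm{sp}(v_{n+1}-v_n)$, so that $a_0\le c_0$. For $n\ge1$,
$$a_n\le\mathrm{sp}\Big(\frac n{n+2}v_n-\frac{n-1}{n+1}v_{n-1}\Big)\le\frac{n-1}{n+1}a_{n-1}+\frac{2c_0}{(n+1)(n+2)}.$$
By induction, $a_n\le2c_0/(n+1)$. Add to this the bound $\mathrm{sp}(\mathfrak Lv_n-v_{n+1})\le2c_0/(n+2)$. ∎

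### B.2 Proof of Theorem 3: running time

We count arithmetic operations. The running sums in Definition 1 cost $O(S^2)$ per step. In each episode, Floyd–Warshall computes $m^*$, or detects that $\mathcal H_k$ is empty, in time $O(S^3)$. The mitigation costs $O(S^2A)$.

The kernel regions of UCRL2 are $\ell_1$-balls. After sorting $u$, each supremum in (4) costs $O(S)$ [JOA10, Section 3.1]. So one application of $\mathfrak L_k$ costs $O(S^2A)$. By (3) and $K\le T$, there are $K\lceil4T/(SA\log T)\rceil=O(T)$ iterations in all. The total is $O(S^2AT+S^3K)=O(S^3AT)$. ∎

## C Regret analysis

### C.1 Proof of Lemma 4, drift

Rescale so that $B=1$, and translate each $u_t$ to have minimum $1$. Then $u_t$ takes values in $[1,2]$, and $F_t:=7-u_t^2$ takes values in $[3,6]$. Write $p_t:=p(X_t)$.

The product $\prod_tF_t(S_{t+1})/(p_tF_t)$ has mean one. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. The product $\prod_tF_t(S_t)/F_t(S_{t+1})$ telescopes on each of the $m$ intervals, so it is at most $2^m$. Multiplying the two,
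$$\sum_t\log\frac{F_t(S_t)}{p_tF_t}\le m+\log\frac1\delta.$$
On the other hand, $p_tu_t+u_t(S_t)\in[2,4]$, so (10) gives
$$F_t(S_t)-p_tF_t=V_t+\big(p_tu_t+u_t(S_t)\big)\big(p_tu_t-u_t(S_t)\big)\ge2z_t+\frac{V_t}2-4b_t.$$
Using $\log y\ge1-1/y$ and $F_t\in[3,6]$, we obtain
$$\log\frac{F_t(S_t)}{p_tF_t}\ge\frac{F_t(S_t)-p_tF_t}{F_t(S_t)}\ge\frac13\Big(z_t+\frac{V_t}4-4b_t\Big).$$
Sum over $t$. ∎

### C.2 Proof of Lemma 5, good event

(G1) and (G3) each fail with probability at most $\delta$, by Assumption 1 and Lemma 4.

For (G2), realize the successive transitions from each pair as an i.i.d. sequence. Apply Lemma 10(a) to $h^*$ with $y=L$, and Lemma 10(b) to the indicator of $s'$ with $y=2L$. A union bound over pairs, states and sample sizes costs $3\delta+2\delta$.

For (G4), note that (1) gives $0\le h^*(S_t)-p(X_t)h^*+1$. Apply Lemma 4 with $u_t=-h^*$, $B=c$, $m=1$, $z_t=0$ and $b_t=1$. Except with probability $\delta$,
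$$\sum_t\mathbf V(p(X_t),h^*)\le16cT+12c^2(1+L)\le40cT.$$

For (G5), each $\sigma_t$ is $\mathcal F_t$-measurable and $|\sigma_t\xi_t|\le2c$. The conditional variance of $\sigma_t\xi_t$ is at most $\frac12+2\mathbf V(p(X_t),h^*)$, and on (G4) these sum to at most $81cT$. Also $\Lambda\le25T$. There are at most $S^2$ sign sequences, so by Lemma 11 the probability that (G4) holds and (G5) fails is at most
$$2S^2\exp\Big(-\frac{625\,cTL}{2(81+50)\,cT}\Big)\le2S^2e^{-2L}\le2\delta.$$
The failure probabilities add up to $10\delta$. ∎

### C.3 Proof of Lemma 6, optimistic regret

Fix $t$. We omit the episode $k(t)$ and the pair $X_t$ from the notation, and put $w:=\mathfrak h-h^*$.

**(STEP 1) One transition.** Suppose first that $X_t$ was visited before the episode. By (5), the inequality $\Gamma u\le u$ and the choice of the policy,
$$\mathfrak g+\mathfrak h(S_t)\le\tilde r+\hat p\mathfrak h+\beta+\epsilon.$$
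Subtracting (1) gives
$$z_t\le pw-w(S_t)+e_t,\qquad e_t:=(\tilde r-r)+\epsilon+\beta+(\hat p-p)h^*+(\hat p-p)w.\tag{14}$$

**(STEP 2) The error.** The second part of (G2) implies, for every $u\in\mathbf R^{\mathcal S}$,
$$(\hat p-p)u\le2\sqrt{S\rho\mathbf V(p,u)}+S\rho\,\mathrm{sp}(u),\qquad\mathbf V(\hat p,u)\le2\mathbf V(p,u)+2S\rho\,\mathrm{sp}(u)^2.\tag{15}$$
To see this, center $u$ so that $pu=0$. The first inequality follows by Cauchy–Schwarz. The second follows from $\mathbf V(\hat p,u)\le\hat pu^2$ and $\hat p(s')\le2p(s')+2\rho$.

We have $\tilde r-r\le2\sqrt{C\rho}$ by (G1) and Assumption 2. We have $\epsilon\le\sqrt\rho+\bar\epsilon$ because $t_k\ge N_k(X_t)$. Bound $\beta$ by (12) and $(\hat p-p)h^*$ by (G2). Then apply (15) and $\mathbf V(p,\mathfrak h)\le2\mathbf V(p,h^*)+2\mathbf V(p,w)$. For a constant $C'\geq2$ depending only on $C$,
$$e_t\le C'\Big(\sqrt{(1+\mathbf V(p,h^*))\rho}+\sqrt{S\rho\mathbf V(p,w)}+(Q+c_0S)\rho\Big)+\bar\epsilon.\tag{16}$$

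If $X_t$ was unvisited, then $\mathcal L\mathfrak h(S_t)\le1+c_0+p\mathfrak h$. So the inequality in (14) holds with $e_t:=1+c_0+\epsilon$, and this satisfies (16) because $\rho=L\ge1$.

**(STEP 3) Summation.** By AM–GM,
$$C'\sqrt{S\rho\mathbf V(p,w)}\le\frac{\mathbf V(p,w)}{16c_0}+4C'^2c_0S\rho.$$
So (10) holds with $u_t=w$, $B=2c_0$ and
$$b_t=O\Big(\sqrt{(1+\mathbf V(p(X_t),h^*))\rho_t}+(Q+c_0S)\rho_t\Big)+\bar\epsilon.$$
By (G3), $Z\le4\sum_tb_t+6c_0(K+L)$. Now (3), (G4) and $T\bar\epsilon=c_0SA\log T$ give the claim. ∎

## D Details on the illustration

We prove Proposition 9, which is not used elsewhere. Suppose that every call stops, reading the undefined precision at time $0$ as $1$. The run is deterministic and the good event has positive probability, so the good event holds.

Episodes start at times $0,2,4,8,\dots$. Consider the one with $t_k\in[T/2,T)$. There $\hat g_k=\frac12$ and the bias estimator is exact. With $\theta(u):=u(1)-u(2)-\frac12$, we have
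$$\mathcal H_k=\{u:|\theta(u)|\le d\},\qquad d:=E_k/t_k,$$
and $\Gamma_k$ clips $\theta$ to $[-d,d]$. By (7), Lemma 7 and the bound on $Z$, we have $T^{-3/10}\le d\le\widetilde O(T^{-3/10})$. Empirical variances vanish, so (9) gives $\beta_k=\widetilde O(T^{-11/20})$.

Let $u\in\mathcal H_k$, so that $u(1)-u(2)\ge\frac14$ for large $T$. The kernel regions have $\ell_1$-radius at least $T^{-1/2}$, and $T^{-1/2}/8>\beta_k$. Hence the minimum in (4) equals $u(2)+\beta_k(1)$ in state 1. In state 2 it equals $u(1)$. Thus $\mathfrak L_k$ acts on $\mathcal H_k$ by
$$\theta\mapsto\mathrm{clip}_{[-d,d]}(\eta-\theta),\qquad\eta:=\tilde r_k(1)-\tilde r_k(2)-1+\beta_k(1),\qquad|\eta|=\widetilde O(T^{-1/2}).$$
From $v_0=0$, the first iterate has $\theta=d$. The iterates then alternate between $\eta-d$ and $d$ if $\eta\ge0$, and between $-d$ and $d+\eta$ otherwise. Consecutive iterates therefore always differ in span by at least $d>\sqrt{\log(t_k)/t_k}$. This call never stops, a contradiction. ∎

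## E Standard concentration inequalities

**Lemma 10 (Bernstein inequalities).** *Take $n$ i.i.d. variables in an interval of length $b$, with mean $\mu$ and variance $v$. Let $\hat\mu$ and $\hat v$ be the mean and variance of their empirical distribution, and let $y>0$.*

- *(a) [AMS09, Theorem 1] With probability at least $1-3e^{-y}$, $\ |\hat\mu-\mu|\le\sqrt{2\hat vy/n}+3by/n$.*
- *(b) [BLM13, Section 2.8] With probability at least $1-2e^{-y}$, $\ |\hat\mu-\mu|\le\sqrt{2vy/n}+by/(3n)$.*

**Lemma 11 (Freedman's inequality, [Fre75]).** *Let $(U_t)$ be martingale differences with $|U_t|\le b$ and conditional variances $v_t$. For all $a,v>0$,*
$$\mathbf P\Big(\exists n:\ \sum_{t<n}U_t\ge a\ \text{ and }\ \sum_{t<n}v_t\le v\Big)\le\exp\Big(-\frac{a^2}{2(v+ab)}\Big).$$
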